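# A Short Proof of Policy Improvement in Adaptive Submodular Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive submodularity, KL regularization, greedy policies, dynamic programming

## Summary

Kveton et al. (2025) showed that KL-regularized maximization of immediate gains improves the approximation guarantee of a reference policy, and that weaker regularization improves it further. We prove this theorem with a two-line induction and a comparison of two maximizers. Policy concatenation, the closed form of the regularized policy, and correlation inequalities are all avoided. The printed statement needs two repairs, and we show by counterexamples that it is false without them.

## Contribution(s)

1. We prove the guarantee for approximate greedy policies by swapping two adjacent actions in the Bellman recursion (Theorem 3).
   **Context:** The guarantee is due to Golovin & Krause (2011) and, for stochastic policies, Huang et al. (2020). Their proofs concatenate policies.
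2. We prove the policy improvement theorem from optimality alone (Theorem 4).
   **Context:** Kveton et al. (2025) use a closed form, a covariance inequality, and a second reweighting. The comparison that replaces these is classical for penalty methods.
3. We correct the benchmark in the per-history bound and make an implicit assumption precise (Section 5).
   **Context:** The approximation factor and its monotonicity are unchanged.

## Abstract

We give a short, self-contained proof of the policy improvement theorem for KL-regularized adaptive submodular maximization. If the reference policy is $\gamma$-approximate greedy, then the regularized policy is $(1-e^{-1/\gamma'})$-optimal for some $\gamma'\le\gamma$, and $\gamma'$ can only fall as the regularization weakens. The proof consists of one induction on the horizon, one comparison of maximizers, and the usual geometric recursion.

## 1 Introduction

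Greedy decisions are near optimal when rewards have diminishing returns (Nemhauser et al., 1978), even if each decision reveals a random observation (Golovin & Krause, 2011). Kveton et al. (2025) used this to justify KL-SubPO, which trains a policy on its immediate gain while keeping it close to a reference policy. Their main result, Theorem 4, says that this training improves the guarantee of the reference policy, monotonically in the regularization parameter. We refer throughout to the anonymous review version of their paper, and our Theorems 1, 3, and 4 correspond to theirs.

The existing proof has two parts. The first runs an optimal policy after a greedy prefix and analyzes the concatenated policy. The second solves the regularized problem in closed form and shows that exponential reweighting raises a mean. We make the following contributions:

1. We replace the first part with two inequalities for the optimal value function. Each takes one line of an induction.
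2. We replace the second part with a comparison of two maximizers. This gives improvement and monotonicity at once, because the reference policy is the maximizer under infinite regularization.
3. We repair the statement. The per-history inequality must use the optimal value *from that history*, or else be averaged. The premise that order does not matter must also cover the law of the observations.

## 2 Background

An agent sees a context $x\sim\mathcal D$ and acts for $n\ge1$ steps, starting from $h_0=\emptyset$. At history $h$, it draws an action $a\sim\pi(\cdot\mid x,h;\theta)$, observes $y\sim p(\cdot\mid x,h,a)$, and moves to $h+\{(a,y)\}$. Histories are unordered and may have any finite length. Actions and observations range over countable sets. The reward $r(x,h)$ is finite and non-negative. We write $V(\theta)=\mathbb E[r(x,h_n)]$ and $V^*=\sup_{\theta\in\Theta}V(\theta)<\infty$.

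For a non-negative function $f$ of contexts and histories, let

$$(P_af)(x,h)=\mathbb E_{y\sim p(\cdot\mid x,h,a)}\big[f(x,h+\{(a,y)\})\big].$$

The operator $P_a$ is linear and preserves pointwise inequalities. The Bellman recursion is

$$W_0=r,\qquad W_{k+1}=\sup_b P_bW_k. \tag{1}$$

Thus $W=W_n$ is the best expected reward attainable with $n$ further steps. One step of any policy averages the operators $P_b$, and an average is at most a supremum. Therefore

$$V^*\le\mathbb E[W(x,\emptyset)]. \tag{2}$$

### 2.1 Adaptive Submodularity

The gain of action $a$ is $\Delta(a\mid\cdot)=P_ar-r$. The best gain is $M=\sup_a\Delta(a\mid\cdot)$, which we take to be finite. For all contexts, histories, actions $a,b$, and observations $y$, we assume:

- **(A1) Non-negative gains.** $\Delta(a\mid x,h)\ge0$.
- **(A2) Diminishing gains.** $\Delta(a\mid x,h+\{(b,y)\})\le\Delta(a\mid x,h)$.
- **(A3) Order does not matter.** Taking $a$ and then $b$ gives the same law of the history as taking $b$ and then $a$. That is, $P_aP_b=P_bP_a$.

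Kveton et al. (2025) state (A1) and (A2) formally, and say in words that the order of observations is irrelevant. We read that sentence as (A3). It holds in the model of Golovin & Krause (2011) that they invoke, where action $a$ reveals coordinate $\Phi(a)$ of a hidden random realization. In that model, both $P_aP_bf(x,h)$ and $P_bP_af(x,h)$ equal

$$\mathbb E\big[f(x,h+\{(a,\Phi(a)),(b,\Phi(b))\})\mid x,h\big].$$

### 2.2 KL-Regularized Policy Optimization

Let $\pi_0$ be a reference policy. Given $x$ and $h$, the gain and the penalty of a distribution $\mu$ over actions are

$$J(\mu)=\sum_a\mu(a)\,\Delta(a\mid x,h),\qquad K(\mu)=\mathrm{KL}\big(\mu\,\|\,\pi_0(\cdot\mid x,h)\big).$$

We have $0\le J\le M(x,h)$, and $K\ge0$ with equality at $\pi_0(\cdot\mid x,h)$. For a policy $\pi$, we write $\Delta(\pi\mid x,h)=J(\pi(\cdot\mid x,h))$. Its expected reward after one more step is $r(\pi\mid x,h)=r(x,h)+\Delta(\pi\mid x,h)$.

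## 3 Algorithm

For $\beta>0$, KL-SubPO maximizes the expected sum of $J-\beta K$ over histories $h_0,\dots,h_{n-1}$. These histories come from a separate policy that does not depend on the optimized parameters. Kveton et al. (2025) analyze the exact maximizer, with a known reward model, and assume that it is realizable and identifiable. As in their analysis, this means that the learned policy $\hat\pi_\beta$ belongs to the policy class and solves each local problem:

$$\hat\pi_\beta(\cdot\mid x,h)\in\arg\max_\mu\ \{J(\mu)-\beta K(\mu)\}\qquad\text{for all }x,h. \tag{3}$$

## 4 Analysis

We first record the limit $\beta\to0$ for completeness. The main theorem does not depend on it.

**Theorem 1** (Greedy Limit). *Suppose that $a^*$ is the unique maximizer of $\Delta(\cdot\mid x,h)$ and $\pi_0(a^*\mid x,h)>0$. Then $\hat\pi_\beta(a^*\mid x,h)\to1$ as $\beta\to0$.*

The proof is in Appendix A. The support condition is necessary, since a finite penalty rules out actions that $\pi_0$ never takes.

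### 4.1 $\gamma$-Approximate Greedy Policies

**Definition 2.** *A policy $\pi$ is $\gamma$-approximate greedy, where $\gamma\ge1$, if $M(x,h)\le\gamma\,\Delta(\pi\mid x,h)$ for all $x$ and $h$.*

**Theorem 3** (Greedy Guarantee). *Assume (A1)–(A3). Let $\pi$ be a $\gamma$-approximate greedy policy in the class, and let $q=1-1/(\gamma n)$.*

*(a) For all $x$ and $h$,*

$$W(x,h)-r(\pi\mid x,h)\le q\,\big(W(x,h)-r(x,h)\big).$$

*The same holds with $V^*$ in place of $W(x,h)$ whenever $V^*\le W(x,h)$.*

*(b) If $t<n$ and $h_t$ is generated by any policy in the class, then*

$$V^*-\mathbb E[r(\pi\mid x,h_t)]\le q\,\big(V^*-\mathbb E[r(x,h_t)]\big).$$

*(c) $V(\pi)\ge(1-e^{-1/\gamma})V^*$.*

*Proof Sketch.* Induction in (1) gives $W\le r+nM$ and $W\le P_aW$. By the first inequality, each step of $\pi$ gains at least a $1/(\gamma n)$ fraction of $W-r$. By the second, the mean of $W$ never drops below $V^*$. The full proof is in Appendix A. □

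Part (c) is the form that Kveton et al. (2025) derive in their equation (25). Their equation (13) interchanges $e^{-1/\gamma}$ and $1-e^{-1/\gamma}$.

### 4.2 Improvement Guarantees

**Theorem 4** (Policy Improvement). *Assume (A1)–(A3), and let $\pi_0$ be $\gamma$-approximate greedy. For every $\beta>0$, there is $\gamma'=\gamma'(\beta)\in[1,\gamma]$ such that*

$$W(x,h)-r(\hat\pi_\beta\mid x,h)\le\Big(1-\frac1{\gamma'n}\Big)\big(W(x,h)-r(x,h)\big) \tag{4}$$

*for all $x$ and $h$. With $V^*$ in place of $W$, inequality (4) holds wherever $V^*\le W(x,h)$, and it always holds on average, in the sense of Theorem 3(b). Moreover:*

1. *$V(\hat\pi_\beta)\ge(1-e^{-1/\gamma'})V^*$.*
2. *$\gamma'(\beta_1)\le\gamma'(\beta_2)$ whenever $\beta_1\le\beta_2$.*

*Proof Sketch.* Putting more weight on $J$ cannot lower the value of $J$ at a maximizer, and $\pi_0$ is the maximizer when that weight is zero. So the gains increase pointwise as $\beta$ falls, and Theorem 3 applies. The full proof is in Appendix A. □

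## 5 Examples

Two examples show that the theorem fails without our repairs.

### 5.1 The Benchmark

Equation (14) of Kveton et al. (2025) asserts (4) with the constant $V^*$ at every history. Take $n=2$, one context, and one action, which reveals a fair coin in $\{0,1\}$ tossed in advance. The reward is $0$ at the empty history and equals the coin afterwards. The gain is $1/2$ initially and $0$ later, so (A1)–(A3) hold. The only policy is greedy, and $V^*=1/2$.

After the observation $0$, the printed inequality reads

$$\tfrac12\le\big(1-\tfrac1{2\gamma'}\big)\tfrac12,$$

which is false for every finite $\gamma'$. At this history $W=0$, and (4) holds.

### 5.2 The Order of Actions

Take one context, $n\ge3$, and actions $0,1,\dots,n$, and allow all policies. Action $0$ always returns $1$. Action $i\ge1$ returns $1$ if action $0$ has not yet been taken, and returns $0$ otherwise. Let

$$r(h)=2\cdot\mathbb 1\{(0,1)\in h\}+\big|\{i\ge1:(i,1)\in h\}\big|.$$

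Rewards and observations depend on the history only as a set. The gains are

$$\Delta(0\mid h)=2\cdot\mathbb 1\{(0,1)\notin h\},\qquad \Delta(i\mid h)=\mathbb 1\{(0,1)\notin h,\ (i,1)\notin h\},$$

so (A1) and (A2) hold.

Let $\pi_0$ be greedy, so that $\gamma=1$. Then $\pi_0$, and hence every $\hat\pi_\beta$, begins with action $0$ and earns $2$ in total. The sequence $1,\dots,n-1,0$ earns $n+1$. Since $2/(n+1)<1-1/e$, the conclusion fails when (A3) is dropped.

## 6 Related Work

Theorem 4 is due to Kveton et al. (2025). Their proof of improvement takes the closed form of (3) from Todorov (2006), applies Chebyshev's covariance inequality, and then writes one solution as a reweighting of another. We use none of these steps. The comparison of maximizers that we use instead is a standard device in penalty methods (Fiacco & McCormick, 1968).

The closest earlier result to Theorem 3(c) is Theorem 1 of Huang et al. (2020), which extends Golovin & Krause (2011) to policies that are approximately greedy in expectation. Its proof fixes the internal randomness of the policies, truncates and concatenates them, and sums over decision trees conditioned on partial realizations. Esfandiari et al. (2021) also use concatenation. So does Lemma 5 of Kveton et al. (2025), where the comparison of $V^*$ with the concatenated policy is asserted without proof. Our Lemma 5 replaces all of this with a swap of two fixed actions, and it requires no hidden realization.

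The ideas in that lemma have familiar origins. The bound $W\le r+nM$ is a weak form of the data-dependent bound of Golovin & Krause (2011). The bound $W\le P_aW$ is a version of the principle that free information cannot hurt an optimal decision maker (Blackwell, 1953; Good, 1967). The closing geometric recursion comes from Nemhauser et al. (1978). We are not aware of an earlier derivation of the adaptive greedy guarantee by this induction.

## 7 Conclusions

The policy improvement theorem follows from two inequalities in the Bellman recursion and one comparison of maximizers. The proof also shows how little is needed. Assumption (A2) enters only through $P_aM\le M$. The KL divergence can be replaced in Theorem 4 by any non-negative penalty that vanishes at $\pi_0$, provided that (3) has a solution.

Like the original theorem, ours concerns exact maximizers and a known reward model. It orders the guarantees of the policies $\hat\pi_\beta$ and makes no claim about the order of their values.

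## References

David Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

Hossein Esfandiari, Amin Karbasi, and Vahab Mirrokni. Adaptivity in adaptive submodularity. In *Conference on Learning Theory*, 2021. arXiv:1911.03620.

Anthony Fiacco and Garth McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

Daniel Golovin and Andreas Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

I. J. Good. On the principle of total evidence. *British Journal for the Philosophy of Science*, 17(4):319–321, 1967.

Keke Huang, Jing Tang, Kai Han, Xiaokui Xiao, Wei Chen, Aixin Sun, Xueyan Tang, and Andrew Lim. Efficient approximation algorithms for adaptive influence maximization. *The VLDB Journal*, 29, 2020. arXiv:2004.06469.

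Branislav Kveton, Anup Rao, Viet Dac Lai, Nikos Vlassis, and David Arbour. Adaptive submodular policy optimization. *Reinforcement Learning Journal*, 6:2720–2736, 2025.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions - I. *Mathematical Programming*, 14(1):265–294, 1978.

Emanuel Todorov. Linearly-solvable Markov decision problems. In *Advances in Neural Information Processing Systems 19*, 2006.

## A Proofs

*Proof of Theorem 1.* This is the standard argument, and it is not used below. Suppress $x$ and $h$. Let $\rho(a)=\pi_0(a)e^{\Delta(a)/\beta}/Z$, where $Z$ is the normalizer. Since $J(\mu)-\beta K(\mu)=\beta\log Z-\beta\,\mathrm{KL}(\mu\|\rho)$, we have $\hat\pi_\beta=\rho$. By dominated convergence,

$$\hat\pi_\beta(a^*)=\frac{\pi_0(a^*)}{\sum_a\pi_0(a)\,e^{-(M-\Delta(a))/\beta}}\to1. \qquad\square$$

**Lemma 5.** *For every $k\ge0$ and action $a$, we have $W_k\le P_aW_k$ and $W_k\le r+kM$.*

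*Proof.* For $k=0$, the first claim is (A1) and the second is an equality. Suppose that both hold for $k$. For every action $b$,

$$\begin{aligned}
P_bW_k&\le P_bP_aW_k=P_aP_bW_k\le P_aW_{k+1},\\
P_bW_k&\le P_br+kP_bM\le(r+M)+kM.
\end{aligned}$$

The first line uses (A3) and (1). The second uses $P_bM\le M$, which holds because no gain increases when the history grows, by (A2). Taking the supremum over $b$ gives both claims for $k+1$. □

*Proof of Theorem 3.* The second claim of Lemma 5 and Definition 2 give

$$W-r\le nM\le\gamma n\,\Delta(\pi\mid\cdot)=\gamma n\,\big(r(\pi\mid\cdot)-r\big). \tag{5}$$

Rearranging gives (a). Inequality (5) remains true if $W$ is replaced by a smaller number, which gives the version with $V^*$.

By the first claim of Lemma 5, no action decreases $W$ in conditional expectation. So (2) yields $V^*\le\mathbb E[W(x,h_t)]$ under any policy. Taking the expectation of (5) at $(x,h_t)$ and rearranging gives (b). The expected rewards here are finite: by (A1), each is at most the value of the generating policy or is bounded using $r(\pi\mid\cdot)\le W$, and (5) at $h_0$ together with Lemma 5 and (A2) gives

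$$\mathbb E[W(x,h_t)]\le\mathbb E[r(x,h_t)]+n\,\mathbb E[M(x,\emptyset)]\le(1+\gamma n)V^*.$$

Now let $\pi$ itself generate the histories, so that $\mathbb E[r(\pi\mid x,h_t)]=\mathbb E[r(x,h_{t+1})]$. Applying (b) $n$ times and using $r\ge0$, we get

$$V^*-V(\pi)\le q^nV^*\le e^{-1/\gamma}V^*. \qquad\square$$

*Proof of Theorem 4.* Fix $x$ and $h$. Let $\mu_\lambda=\hat\pi_{1/\lambda}(\cdot\mid x,h)$ for $\lambda>0$, and let $\mu_0=\pi_0(\cdot\mid x,h)$. For every $\lambda\ge0$, the distribution $\mu_\lambda$ maximizes $\lambda J-K$. Its penalty is finite, by comparison with $\mu_0$. For $\lambda>\nu\ge0$, the optimality of $\mu_\nu$ and of $\mu_\lambda$ gives

$$\nu\,\big(J(\mu_\lambda)-J(\mu_\nu)\big)\le K(\mu_\lambda)-K(\mu_\nu)\le\lambda\,\big(J(\mu_\lambda)-J(\mu_\nu)\big).$$

Hence $J(\mu_\lambda)\ge J(\mu_\nu)$. So for $\beta_1\le\beta_2$, at every context and history,

$$\Delta(\hat\pi_{\beta_1}\mid\cdot)\ge\Delta(\hat\pi_{\beta_2}\mid\cdot)\ge\Delta(\pi_0\mid\cdot)\ge M/\gamma. \tag{6}$$

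Let $\gamma'(\beta)$ be the least $c\ge1$ such that $M\le c\,\Delta(\hat\pi_\beta\mid\cdot)$ everywhere. By (6), it exists, is at most $\gamma$, and is non-decreasing in $\beta$. The remaining claims are Theorem 3 applied to $\hat\pi_\beta$ with parameter $\gamma'(\beta)$. □
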